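\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CF}{\mathcal{C}_F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dSR}{d_{\mathrm{SR}}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dive}{div}

\title[The Mather--Aubry inclusion]{A short proof of the Mather--Aubry inclusion for sub-Riemannian control systems on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

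\begin{document}

\begin{abstract}
Cannarsa and Mendico showed that the projected Mather set of a sub-Riemannian control system on the torus lies in the projected Aubry set, provided that there are no nonzero singular minimizing controls. We give an elementary proof, which consists of one time average and one convolution. It requires only a driftless system with $C^1$ vector fields and a finite, continuous control distance, and a continuous Lagrangian that grows at least like $|u|^\sigma$ for some $\sigma>1$. Singular minimizers are allowed, the Lagrangian need not be convex, and the conclusion holds for every minimizing closed measure.
\end{abstract}
\maketitle

\section{Introduction}

The aim of this paper is to give a short proof of the inclusion $\M\subset\A$ of the projected Mather set in the projected Aubry set for control systems $\dot\gamma=F(\gamma)u$ on $\T^d$. This is the main theorem of Cannarsa and Mendico \cite[Theorem 5.3]{CM}. The only fact of sub-Riemannian geometry that we use is that the control distance is finite and continuous; see \cite{ABB} for background.

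In \cite{CM} the inclusion is obtained by adapting the scheme of Fathi and Siconolfi \cite{FS}. One constructs calibrated curves for Peierls' barrier and characterizes $\A$ by a viscosity property of the Ma\~n\'e potential. Countably many perturbations of this potential are summed to produce a subsolution that is strict outside $\A$. The Lax--Oleinik semigroup is then shown to preserve strictness, and it makes the subsolution semiconcave by a theorem of Cannarsa and Rifford \cite{CR}. For this last step, singular minimizing controls have to be excluded. Moreover, Mather measures are required to be \emph{strongly} closed, so that semiconcave functions can serve as test functions.

None of these steps is needed here. Let $\alpha$ be the critical constant, and let $W_t(x,y)$ be the infimum of the action of $L-\alpha$ over trajectories from $x$ to $y$ of duration \emph{at least} $t$. Averaging $W_t(x,\cdot)$ over $t\in[0,T]$ and mollifying, we find that every closed measure $\mu$ satisfies
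\[
\frac1T\int\big[W_T(x,y)-W_0(x,y)\big]\,\mu(dy,du)\le\int L\,d\mu-\alpha .
\]
The integrand on the left is continuous and nonnegative. If $\mu$ is minimizing, it therefore vanishes on the support of $\mu$, and the choice $x=y$ gives $y\in\A$. Since the convolution is allowed a small error, no regular exact subsolution has to be constructed. As a result, the inclusion holds in the presence of singular minimizers, without convexity of $L$, and for all minimizing closed measures.

The ingredients have predecessors. Minimization over closed measures goes back to Ma\~n\'e \cite{Mane}; see also \cite{FS}. For coercive Hamiltonians, Davini and Siconolfi \cite{DS} build strict subsolutions as convex combinations along an orbit of the Lax--Oleinik semigroup. Our time average is an explicit variant of this idea, since $W_t(x,\cdot)$ is the orbit of the Ma\~n\'e potential. Integrating regularized solutions of the evolution equation against closed measures is a method used, again in the coercive case, in \cite{MT,GMT}. For discrete time, where no regularization is required, see \cite{Z}. Our convolution estimate is the commutator argument of Friedrichs \cite{Fr}, which is familiar in Carnot--Carath\'eodory spaces \cite{FSS,GN}; we prove the version we need. The contribution of this paper is to combine these ideas into a direct proof for noncoercive Hamiltonians.

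Weak KAM theory under nonholonomic constraints was also studied in \cite{G,AL,CM0,SM}. In particular, S\'anchez Morgado \cite{SM} works on compact sub-Riemannian manifolds and leaves open whether minimizing measures are supported in the Aubry set. Theorem \ref{thm:main} shows that they are in the present setting of the torus.

Section \ref{sec:ass} lists the assumptions. Section \ref{sec:aubry} introduces $W_t$ and the Aubry set. In Section \ref{sec:meas} we prove the inequality above and deduce the variational formulas for $\alpha$. The inclusion is proved in Section \ref{sec:incl}, and nothing after that point is used for it. The rest of Section \ref{sec:mather} recovers the companion results of \cite{CM} under additional hypotheses. Semiconcave critical solutions are horizontally differentiable on $\A$ if $L$ is differentiable in $u$, and they give the graph property if the Legendre transform of $L$ is differentiable too. Closed and strongly closed measures give the same projected Mather set if $L$ is convex in $u$. We end with an example in which semiconcavity fails.

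\section{Assumptions}\label{sec:ass}

Let $\T^d=\R^d/\Z^d$, and let $F=[f_1|\dots|f_m]$ be the matrix of $m$ vector fields on $\T^d$. A \emph{pair} of duration $t$ is an element $(\gamma,u)$ of $\mathrm{AC}([0,t];\T^d)\times L^2(0,t;\R^m)$ such that
\[
\dot\gamma(s)=F(\gamma(s))u(s)\quad\text{for a.e. } s\in[0,t].
\]
We write $\Gamma^{x\to y}_{0,t}$ for the set of such pairs with $\gamma(0)=x$ and $\gamma(t)=y$, and we call them \emph{loops} if $x=y$. The distance $\dSR(x,y)$ is the infimum of the durations of pairs from $x$ to $y$ with $|u|\le1$. The following hypotheses hold throughout.
\begin{itemize}
\item[\bf(F)] $F$ is of class $C^1$, and $\dSR$ is finite and continuous on $\T^d\times\T^d$.
\item[\bf(L)] $L:\T^d\times\R^m\to\R$ is continuous, and $L(x,u)\ge K_1|u|^\sigma-K_2$ for some $\sigma>1$ and $K_1,K_2>0$.
\end{itemize}
By the Chow--Rashevskii theorem \cite[Chapter 3]{ABB}, {\bf(F)} holds for smooth fields satisfying H\"ormander's condition, which is the framework of \cite{CM}. That paper also assumes that $F$ has full rank, that $L$ is $C^2$ and convex in $u$, and that no nonzero minimizing control is singular.

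The \emph{action} of a pair is $\int_0^tL(\gamma,u)\,ds$. Set
\[
A_t(x,y)=\inf_{(\gamma,u)\in\Gamma^{x\to y}_{0,t}}\int_0^tL(\gamma,u)\,ds,
\qquad V^T(x)=\inf_{y\in\T^d}A_T(x,y),
\]
so that $A_0(x,y)$ is $0$ if $x=y$ and $+\infty$ otherwise. Let $M=\max\{|L(x,u)|:x\in\T^d,\ |u|\le1\}$ and fix $\tau_0>\max\dSR$. Any two points are then joined in time at most $\tau_0$ with action at most $M\tau_0$.

The \emph{critical constant}, denoted by $\alpha[H]$ in \cite{CM}, is
\begin{equation}\label{eq:alpha}
\alpha=\lim_{T\to\infty}\frac{V^T(x)}{T}.
\end{equation}
The limit exists and does not depend on $x$. Indeed, $v(T)=\inf_xV^T(x)$ is superadditive and lies between $-K_2T$ and $MT$, so $v(T)/T$ converges by Fekete's lemma. Prefixing any pair with a connection from $x$, and stopping at time $T$, gives $0\le V^T(x)-v(T)\le(M+K_2)\tau_0$.

Finally, with $F^*$ the transpose of $F$, let
\[
L^*(x,q)=\max_{u\in\R^m}\{\langle q,u\rangle-L(x,u)\},\qquad H(x,p)=L^*(x,F^*(x)p).
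\]
\emph{In all proofs we replace $L$ by $L-\alpha$, adjusting $M$ and $K_2$, and so assume that $\alpha=0$.}

\section{Aubry set}\label{sec:aubry}

\begin{definition}[\bf Peierls' barrier and projected Aubry set]
We set
\[
A_\infty(x,y)=\liminf_{t\to\infty}\,[A_t(x,y)-\alpha t],\qquad
\A=\{x\in\T^d:A_\infty(x,x)=0\}.
\]
\end{definition}

We shall work with the infima that define this lower limit,
\[
W_t(x,y)=\inf_{s\ge t}\,[A_s(x,y)-\alpha s]\qquad(t\ge0).
\]
They are nondecreasing in $t$ and converge to $A_\infty(x,y)$ as $t\to\infty$. The function $W_0$ is the Ma\~n\'e potential.

\begin{lemma}\label{lem:W}
Let $x\in\T^d$. Then $W_0(x,x)=0$, the function $(t,y)\mapsto W_t(x,y)$ is finite and continuous on $[0,\infty)\times\T^d$, and every pair $(\gamma,u)$ of duration $h$ satisfies
\begin{equation}\label{eq:dp}
W_{t+h}(x,\gamma(h))\le W_t(x,\gamma(0))+\int_0^hL(\gamma,u)\,ds-\alpha h\qquad(t\ge0).
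\end{equation}
\end{lemma}

\begin{proof}
Repeating a loop of negative action would make the limit \eqref{eq:alpha} negative. Hence all loops have nonnegative action, and $W_0(x,x)=0$. Any pair can be closed to a loop at cost at most $M\tau_0$, so $W_t\ge-M\tau_0$. Also $W_t<\infty$, because one can reach $y$ and wait there with $u=0$.

Inequality \eqref{eq:dp} follows by concatenation. Apply it with $u=0$, and then to pairs from $y$ to $z$ with $|u|\le1$. Since $W_t\le W_{t+h}$, we get
\[
0\le W_{t+h}(x,y)-W_t(x,y)\le Mh,\qquad W_t(x,z)-W_t(x,y)\le M\dSR(y,z).
\]
Continuity now follows from {\bf(F)}.
\end{proof}

\section{Closed measures and critical constant}\label{sec:meas}

\subsection{An inequality for closed measures}

\begin{definition}[\bf Closed measure]
A Borel probability measure $\mu$ on $\T^d\times\R^m$ is \emph{closed} if $\int|u|^\sigma d\mu<\infty$ and
\[
\int\langle D\psi(y),F(y)u\rangle\,\mu(dy,du)=0\qquad\forall\,\psi\in C^1(\T^d).
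\]
The set of closed measures is denoted by $\CF$.
\end{definition}

\begin{proposition}\label{prop:key}
For all $\mu\in\CF$, $x\in\T^d$ and $T>0$,
\begin{equation}\label{eq:key}
\frac1T\int\big[W_T(x,y)-W_0(x,y)\big]\,\mu(dy,du)\le\int L\,d\mu-\alpha .
\end{equation}
\end{proposition}

The proof uses the following smoothing lemma. For a constant control $u\in\R^m$, let $\Phi^u_h$ be the flow of the vector field $F(\cdot)u$.

\begin{lemma}\label{lem:smooth}
Let $\ell$ satisfy {\bf(L)} and let $\varphi\in C(\T^d)$. Suppose that, for each fixed $u\in\R^m$,
\begin{equation}\label{eq:dini}
\varphi(\Phi^u_h(y))-\varphi(y)\le h\,\ell(y,u)+o(h)\quad\text{as } h\downarrow0,\text{ uniformly in } y.
\end{equation}
Then for every $\delta>0$ there is $\psi\in C^\infty(\T^d)$ such that
\[
\langle D\psi(y),F(y)u\rangle\le\ell(y,u)+\delta\qquad\forall\,(y,u)\in\T^d\times\R^m .
\]
\end{lemma}

\begin{proof}
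We regard functions on $\T^d$ as periodic functions on $\R^d$. Let $\omega$ be a modulus of continuity of $\varphi$. For $0<\eps\le1$ let $\varphi_\eps=\varphi*\rho_\eps$, where $\rho_\eps\ge0$ is a standard mollifier supported in the ball of radius $\eps$. Below, $C$ denotes constants independent of $y$, $u$ and $\eps$.

Fix $y$, $u$ and $\eps$, and put $b=F(\cdot)u$ and $\eta=\rho_\eps(y-\cdot)$. Subtracting a constant from $\varphi$, we may assume that $\varphi(y)=0$. By a change of variables,
\[
\int\eta\,(\varphi\circ\Phi^u_h)\,dz=\int\varphi\,(\eta\circ\Phi^u_{-h})\det D\Phi^u_{-h}\,dz .
\]
The derivative of the right-hand side at $h=0$ is $-\int\varphi\dive(\eta b)\,dz$. By \eqref{eq:dini}, it is at most $\int\eta\,\ell(\cdot,u)\,dz$. Therefore
\begin{align*}
\langle D\varphi_\eps(y),b(y)\rangle&=-\int\varphi\,\langle D\eta,b(y)\rangle\,dz\\
&\le\int\eta\,\ell(\cdot,u)\,dz+\int\varphi\,\big[\langle D\eta,b-b(y)\rangle+\eta\dive b\big]\,dz .
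\end{align*}
On the support of $\eta$ we have $|\varphi|\le\omega(\eps)$, $|b-b(y)|\le C\eps|u|$ and $|\dive b|\le C|u|$. Since $\int|D\eta|\,dz\le C/\eps$, we obtain
\begin{equation}\label{eq:comm}
\langle D\varphi_\eps(y),F(y)u\rangle\le\max_{|z-y|\le\eps}\ell(z,u)+C\omega(\eps)|u| .
\end{equation}

Taking $|u|=1$ in \eqref{eq:comm} shows that $|F^*D\varphi_\eps|\le P$ for a constant $P$ independent of $\eps$. Choose $R$ such that $\ell(y,u)\ge P|u|$ whenever $|u|\ge R$. For these $u$, the function $\psi=\varphi_\eps$ satisfies the required inequality for every $\eps$. For $|u|\le R$ it does so when $\eps$ is small, by \eqref{eq:comm} and the uniform continuity of $\ell$ on compact sets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Consider the continuous functions
\[
\varphi(y)=\frac1T\int_0^TW_t(x,y)\,dt,\qquad g(y)=\frac{W_T(x,y)-W_0(x,y)}{T}.
\]
Fix $u\in\R^m$ and write $z=\Phi^u_h(y)$. Averaging \eqref{eq:dp} over $t\in[0,T]$ gives
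\[
\frac1T\int_h^{T+h}W_t(x,z)\,dt\le\varphi(y)+hL(y,u)+o(h).
\]
The left-hand side equals
\[
\varphi(z)+\frac1T\int_0^h\big[W_{T+t}(x,z)-W_t(x,z)\big]\,dt=\varphi(z)+hg(y)+o(h).
\]
Both remainders are uniform in $y$, by uniform continuity. Thus \eqref{eq:dini} holds with $\ell=L-g$. For each $\delta>0$, Lemma \ref{lem:smooth} provides a smooth $\psi$ with
\begin{equation}\label{eq:psi}
\langle D\psi(y),F(y)u\rangle\le L(y,u)-g(y)+\delta\qquad\forall\,(y,u)\in\T^d\times\R^m.
\end{equation}
Integrate against $\mu$ and let $\delta\downarrow0$.
\end{proof}

\subsection{Minimizing measures}

The next result shows that minimizing measures exist; compare \cite[Theorem 4.1 and Proposition 4.2]{CM}. The proof of the inclusion does not depend on it.

\begin{theorem}\label{thm:alpha}
We have
\[
\alpha=\min_{\mu\in\CF}\int L\,d\mu=-\inf_{\psi\in C^1(\T^d)}\max_{y\in\T^d}H(y,D\psi(y)).
\]
\end{theorem}

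\begin{proof}
By \eqref{eq:key}, $\int L\,d\mu\ge0$ on $\CF$. Take pairs $(\gamma_n,u_n)$ of duration $n$ and action $o(n)$, and let $\mu_n=\frac1n\int_0^n\delta_{(\gamma_n(s),u_n(s))}\,ds$. By {\bf(L)}, the moments $\int|u|^\sigma d\mu_n$ are bounded. A subsequence therefore converges weakly to a probability measure $\mu$, which has finite $\sigma$-moment and satisfies $\int L\,d\mu\le0$ by lower semicontinuity. As $\sigma>1$, we can pass to the limit in
\[
\int\langle D\psi,Fu\rangle\,d\mu_n=\frac{\psi(\gamma_n(n))-\psi(\gamma_n(0))}{n},
\]
so $\mu$ is closed. This proves the first equality.

For any $\psi\in C^1(\T^d)$ we then have $\max H(\cdot,D\psi)\ge\int(\langle D\psi,Fu\rangle-L)\,d\mu=0$. On the other hand, the function in \eqref{eq:psi} satisfies $H(\cdot,D\psi)\le\delta$, because $g\ge0$.
\end{proof}

\section{Mather set}\label{sec:mather}

\subsection{Inclusion in the Aubry set}\label{sec:incl}

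\begin{definition}[\bf Mather measures and Mather set]\label{def:mather}
A \emph{Mather measure} is a measure $\mu\in\CF$ with $\int L\,d\mu=\alpha$. The \emph{Mather set} $\widetilde\M\subset\T^d\times\R^m$ is the closure of the union of the supports of all Mather measures. The \emph{projected Mather set} $\M$ is its projection to $\T^d$.
\end{definition}

In \cite{CM} only the strongly closed Mather measures are admitted (see Section \ref{sec:strong}). The Mather set defined there is thus contained in ours, and the following theorem implies \cite[Theorem 5.3]{CM}.

\begin{theorem}\label{thm:main}
Assume {\bf(F)} and {\bf(L)}. Then $\M\subset\A$.
\end{theorem}

\begin{proof}
Fix $x\in\T^d$ and $T>0$. The function $(y,u)\mapsto W_T(x,y)-W_0(x,y)$ is continuous and nonnegative. By \eqref{eq:key}, it vanishes on the support of each Mather measure, and hence on $\widetilde\M$. If $x\in\M$, we may take $y=x$ and obtain $W_T(x,x)=W_0(x,x)=0$. Letting $T\to\infty$ gives $A_\infty(x,x)=0$.
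\end{proof}

\subsection{Horizontal regularity and graph property}\label{sec:graph}

A function $\chi$ is \emph{dominated} if $\chi(y)-\chi(x)\le A_t(x,y)-\alpha t$ for all $x$, $y$ and $t\ge0$. It is \emph{horizontally differentiable} at $x$, with $D_F\chi(x)=q\in\R^m$, if
\[
\chi(x+F(x)v)=\chi(x)+\langle q,v\rangle+o(|v|)\quad\text{as } v\to0 .
\]
The critical solutions considered in \cite{CM}, namely the fixed points of the Lax--Oleinik semigroup, are dominated. Their semiconcavity is deduced there from the absence of singular minimizers, by means of \cite{CR}. In this subsection we take semiconcavity as a hypothesis and recover \cite[Theorem 3.3(ii) and Corollary 5.1]{CM}.

We use the following standard facts \cite[Chapters 2 and 3]{CS}. A semiconcave function $\chi$ on $\T^d$ is Lipschitz. Its superdifferential $D^+\chi(x)$ is nonempty, compact and convex, is upper semicontinuous in $x$, and reduces to $D\chi(x)$ at points of differentiability. Each $p\in D^+\chi(x)$ equals $D\psi(x)$ for a $C^1$ function $\psi$ with $\psi\ge\chi$ near $x$ and $\psi(x)=\chi(x)$. One-sided directional derivatives exist and are given by $\chi'(x;z)=\min_{p\in D^+\chi(x)}\langle p,z\rangle$.

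\begin{proposition}\label{prop:diff}
Let $L$ be differentiable in $u$, and let $\chi$ be dominated and semiconcave. Then $\chi$ is horizontally differentiable at each $x\in\A$, with $\alpha+L^*(x,D_F\chi(x))=0$, and $D_F\chi$ is continuous on $\A$.
\end{proposition}

\begin{proof}
Let $x\in\A$ and $p\in D^+\chi(x)$, and choose $\psi$ as above. For $u\in\R^m$ and small $h>0$, domination gives
\[
\psi(x)-\psi(\Phi^u_{-h}(x))\le\chi(x)-\chi(\Phi^u_{-h}(x))\le hL(x,u)+o(h).
\]
Hence $H(x,p)\le0$. Suppose that $H(x,p)<0$. By {\bf(L)} and compactness, there are $r,\delta>0$ such that $\psi(y)\ge\chi(y)$ and
\[
L(y,u)\ge\langle D\psi(y),F(y)u\rangle+\delta(1+|u|)\qquad(|y-x|\le r,\ u\in\R^m).
\]
Take a loop at $x$ of duration $t\ge1$. Let $\tau$ be the smaller of $1$ and the first time at which $|\gamma-x|=r$. Then $\int_0^\tau(1+|u|)\,ds\ge c:=\min\{1,r/\|F\|_\infty\}$. Using the last display on $[0,\tau]$ and domination on $[\tau,t]$, we find that the action is at least $\delta c+(\psi-\chi)(\gamma(\tau))\ge\delta c$. This contradicts $x\in\A$.

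Thus $L^*(x,\cdot)=0$ on the convex set $Q=F^*(x)D^+\chi(x)$. As in \cite{CM}, this forces $Q$ to be a single point. Indeed, given $q_1,q_2\in Q$, let $u$ attain the maximum defining $L^*(x,\frac{q_1+q_2}{2})$. The two numbers $\langle q_i,u\rangle-L(x,u)$ are nonpositive and have sum zero. So $u$ attains the maximum for both $q_i$, and $q_1=D_uL(x,u)=q_2$.

Write $Q=\{q\}$. Then $\chi'(x;F(x)v)=\langle q,v\rangle$ for all $v$, which gives horizontal differentiability because $\chi$ is Lipschitz. The continuity of $D_F\chi$ on $\A$ follows from the upper semicontinuity of $D^+\chi$.
\end{proof}

\begin{corollary}
Under the hypotheses of Proposition \ref{prop:diff}, every $(x,u)\in\widetilde\M$ satisfies
\[
\alpha+L^*(x,D_F\chi(x))=0,\qquad D_F\chi(x)=D_uL(x,u).
\]
If, moreover, $L^*$ is differentiable in $q$, then $\widetilde\M$ is the graph of the continuous map $x\mapsto D_qL^*(x,D_F\chi(x))$ on $\M$.
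\end{corollary}

\begin{proof}
The first identity follows from Theorem \ref{thm:main} and Proposition \ref{prop:diff}. By the upper semicontinuity of $D^+\chi$, the functions $F^*D(\chi*\rho_\eps)$ converge pointwise and boundedly to $D_F\chi$ on $\A$. Hence $\int\langle D_F\chi,u\rangle\,d\mu=0$ for each Mather measure $\mu$.

The function $L(x,u)-\langle D_F\chi(x),u\rangle$ is continuous and nonnegative on $\A\times\R^m$, and it has zero integral for each such $\mu$. It therefore vanishes on $\widetilde\M$. So, for $(x,u)\in\widetilde\M$, the control $u$ attains the maximum defining $L^*(x,D_F\chi(x))$. This gives the second identity, and also $u=D_qL^*(x,D_F\chi(x))$ when this derivative exists. Finally, {\bf(L)} shows that $\widetilde\M$ is bounded, hence compact, and a map with compact graph is continuous.
\end{proof}

\subsection{Strongly closed measures}\label{sec:strong}

Following \cite{CM}, a probability measure $\mu$ with finite $\sigma$-moment is \emph{strongly closed} if
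\[
\int\varphi'(x;F(x)u)\,\mu(dx,du)=0\quad\text{for every semiconcave }\varphi .
\]
Such a measure is closed, since smooth functions are semiconcave and dense in $C^1(\T^d)$. We now check that, for convex $L$, this restriction does not change the projected Mather set. Together with Theorem \ref{thm:alpha}, this also yields \cite[Theorem 4.2]{CM}. The underlying phenomenon is the differentiability of Lipschitz functions along normal currents \cite{AM}, but the case at hand has a direct proof.

\begin{proposition}\label{prop:strong}
Let $L$ be convex in $u$. For every Mather measure there is a strongly closed Mather measure with the same marginal on $\T^d$.
\end{proposition}

\begin{proof}
Let $\nu$ be the marginal of a Mather measure $\mu$, and let $\bar u(x)$ be the conditional mean of $u$ given $x$. The image $\bar\mu$ of $\nu$ under $x\mapsto(x,\bar u(x))$ is closed, and it is a Mather measure by Jensen's inequality and Theorem \ref{thm:alpha}. Put $b=F\bar u\in L^1(\nu)$.

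Let $\varphi$ be semiconcave. For $\rho\in C_c^\infty(\R^d)$ of arbitrary sign, set $\varphi_\eps(x)=\int\varphi(x+\eps z)\rho(z)\,dz$. As $\eps\downarrow0$,
\[
D\varphi_\eps(x)=-\int\frac{\varphi(x+\eps z)-\varphi(x)}{\eps}\,D\rho(z)\,dz
\]
converges pointwise and boundedly to $p_\rho(x):=-\int\varphi'(x;z)D\rho(z)\,dz$. Testing the closedness of $\bar\mu$ with $\theta\varphi_\eps$, where $\theta\in C^1(\T^d)$, we obtain in the limit
\begin{equation}\label{eq:kernel}
\int\theta\,\langle p_\rho,b\rangle\,d\nu=-\Big(\int\rho\,dz\Big)\int\varphi\,\langle D\theta,b\rangle\,d\nu .
\end{equation}
Thus $\langle p_\rho,b\rangle=0$ $\nu$-a.e.\ whenever $\int\rho\,dz=0$. One null set serves for all such $\rho$, because it suffices to consider a countable family that is dense for the norm $\int|z||D\rho|\,dz$.

This means that, for $\nu$-a.e.\ $x$, the distributional derivative of the continuous function $z\mapsto\varphi'(x;z)$ in the direction $b(x)$ is constant. The constant is $\langle p_\rho(x),b(x)\rangle$, for any fixed $\rho$ of integral one. Since $\varphi'(x;0)=0$, it also equals $\varphi'(x;b(x))$. Taking $\theta=1$ in \eqref{eq:kernel} gives $\int\varphi'(x;b(x))\,d\nu=0$, so $\bar\mu$ is strongly closed.
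\end{proof}

\begin{remark}
We did not argue by weak limits because they need not preserve strong closedness, contrary to Lemma 4.4 in the arXiv version of \cite{CM}. Consider the loop at $x$ that uses a constant control $u$ for time $h$ and then $-u$ for time $h$. Its occupation measure is strongly closed and tends to $\frac12(\delta_{(x,u)}+\delta_{(x,-u)})$ as $h\downarrow0$. Testing the limit with a semiconcave function equal to $-|\cdot-x|$ near $x$ gives $-|F(x)u|$, which is nonzero in general.
\end{remark}

The last example shows that Theorem \ref{thm:main} covers systems for which the action is not semiconcave.

\begin{example}
Let $a(s)=\sin^2(\pi s)$, and consider on $\T^3$ the system of Martinet type
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=a(x_2)u_1,
\]
with $L(x,u)=\frac12(u_1-1)^2+\frac12u_2^2+a(x_2)$. H\"ormander's condition holds because $a'$ and $a''$ have no common zero. We have $L\ge0$, and the control $(1,0)$ produces a loop of duration one and zero action through each point of $\{x_2=0\}$. Hence $\alpha=0$ and $\widetilde\M=\{x_2=0\}\times\{(1,0)\}$. These minimizing loops are singular, with dual arc $(0,0,1)$.

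Take a pair from $0$ to $y_z=(0,0,-z)$, where $0<z<\frac12$, with action $c\le\frac18$. From $|\frac{d}{ds}a(x_2)|\le2\pi\sqrt a\,|u_2|\le2\pi L$ we get $a(x_2)\le2\pi c$ along the pair. Since $-L\le u_1\le2+L$ and $a\le L$,
\[
-2\pi c^2\le\int a(x_2)u_1\,ds\le2c+2\pi c^2<\tfrac12 .
\]
The integral belongs to $-z+\Z$, so it is at most $-z$, and $z\le2\pi c^2$. Consequently
\[
A_t(0,y_z)\ge\min\Big\{\tfrac18,\sqrt{z/(2\pi)}\Big\}\qquad\forall\,t>0 .
\]
As $A_1(0,0)=A_\infty(0,0)=0$, neither $A_1(0,\cdot)$ nor $A_\infty(0,\cdot)$ is Lipschitz, and so neither is semiconcave.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, D. Barilari and U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.

\bibitem{AL} A. Agrachev and P. W. Y. Lee, Continuity of optimal control costs and its application to weak KAM theory, \emph{Calc. Var. Partial Differential Equations} 39 (2010).

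\bibitem{AM} G. Alberti and A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, \emph{Geom. Funct. Anal.} 26 (2016).

\bibitem{CM0} P. Cannarsa and C. Mendico, Asymptotic analysis for Hamilton--Jacobi--Bellman equations on Euclidean space, arXiv:2012.09099.

\bibitem{CM} P. Cannarsa and C. Mendico, Aubry--Mather theory for optimal control systems with nonholonomic constraints, arXiv:2306.03808.

\bibitem{CR} P. Cannarsa and L. Rifford, Semiconcavity results for optimal control problems admitting no singular minimizing controls, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 25 (2008), 773--802.

\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{DS} A. Davini and A. Siconolfi, Existence and regularity of strict critical subsolutions in the stationary ergodic setting, arXiv:1205.3351.

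\bibitem{FS} A. Fathi and A. Siconolfi, Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation, \emph{Invent. Math.} 155 (2004), 363--388.

\bibitem{FSS} B. Franchi, R. Serapioni and F. Serra Cassano, Approximation and imbedding theorems for weighted Sobolev spaces associated with Lipschitz continuous vector fields, \emph{Boll. Un. Mat. Ital. B} (7) 11 (1997).

\bibitem{Fr} K. O. Friedrichs, The identity of weak and strong extensions of differential operators, \emph{Trans. Amer. Math. Soc.} 55 (1944), 132--151.

\bibitem{GN} N. Garofalo and D.-M. Nhieu, Lipschitz continuity, global smooth approximations and extension theorems for Sobolev functions in Carnot--Carath\'eodory spaces, \emph{J. Anal. Math.} 74 (1998).

\bibitem{G} D. A. Gomes, Hamilton--Jacobi methods for vakonomic mechanics, \emph{NoDEA Nonlinear Differential Equations Appl.} 14 (2007).

\bibitem{GMT} D. A. Gomes, H. Mitake and H. V. Tran, The large time profile for Hamilton--Jacobi--Bellman equations, arXiv:2006.04785.

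\bibitem{Mane} R. Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian systems, \emph{Nonlinearity} 9 (1996), 273--310.

\bibitem{MT} H. Mitake and H. V. Tran, On uniqueness sets of additive eigenvalue problems and applications, arXiv:1801.05081.

\bibitem{SM} H. S\'anchez Morgado, Weak KAM theory for subriemannian Lagrangians, arXiv:2201.00843.

\bibitem{Z} M. Zavidovique, Discrete and continuous weak KAM theory: an introduction through examples and its applications to twist maps, arXiv:2308.06356.

\end{thebibliography}

\end{document}
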